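# The Power and Limits of Dynamic Mixing Matrices in Cooperative SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many distributed SGD methods try to beat uniform averaging by changing only which clients are selected and how their models are weighted. We determine how much this can gain on non-convex problems when clients take at least two local steps per round. Our lower bounds cover every rule that forms new models as weighted averages of earlier ones, including rules that know the loss functions. Under the standard assumptions, uniform averaging is minimax optimal among such rules. The answer changes when the data are non-IID and the Hessians are Lipschitz. With $m$ clients and small gradient noise, the optimal number of rounds to reach gradient norm $\epsilon$ is then $\Theta(\min\{\epsilon^{-3},\sqrt m\,\epsilon^{-5/2}\})$. An explicit, data-independent sequence of asymmetric mixing matrices attains the second rate, whereas every fixed matrix on five or more clients needs $\Omega(\epsilon^{-3})$ rounds. No further smoothness improves the exponent $5/2$.

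## 1 Introduction

Local SGD is a standard way to train a model on data held by many clients. Each client takes $\tau$ gradient steps on its own loss, and the resulting models are then combined. During these steps the models drift apart. Because of this drift, uniform averaging, as in FedAvg [10], needs on the order of $\epsilon^{-3}$ rounds to reach gradient norm $\epsilon$. Gradient descent needs only $\epsilon^{-2}$ steps.

A popular response is to leave the clients unchanged and improve the aggregation, by reweighting models, selecting clients or redesigning the topology. Cooperative SGD [22] describes aggregation by a mixing matrix. Sarkar and Jain [16] extended this framework to asymmetric, time-varying matrices with client selection. They were motivated by experiments in which such choices help, yet their bounds are smallest for uniform averaging. This leaves two questions.

**Limits of Mixing**: Is there a rate that no choice of matrices and clients can beat? An analysis of FedAvg cannot answer this, because a better rule might inspect the gradients, store old models, or send a different model to each client.

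**Power of Mixing**: Can changing the matrices over time improve the exponent of $\epsilon$, even when exact uniform averaging is available in every round?

**Contributions**:

- We prove lower bounds for all aggregation rules in the IID and non-IID scenarios (Theorems 1 and 2). Under the assumptions of [16], uniform averaging is optimal up to a constant factor.
- For Lipschitz Hessians, we construct dynamic matrices that cancel the leading drift term and need $O(\sqrt m\,\epsilon^{-5/2})$ rounds, plus the usual noise term (Theorem 3). They use nonnegative weights, a constant learning rate and no auxiliary variables. This matches Theorem 2 in both $m$ and $\epsilon$.
- We show that no fixed matrix achieves this improvement once $m\ge5$ (Theorem 4).

## 2 Related Work

Wang and Joshi [22] and Koloskova et al. [7] give unified upper bounds for local SGD with symmetric mixing. Lower bounds on the drift of FedAvg appear in [6, 23, 5] and, most recently, in Patel et al. [13]. These concern one aggregation rule, so they leave open what client selection [2, 4] or optimized weights [12] can achieve. The closest lower bounds for a whole family of schedules are those of Rajput et al. [15] and Cha et al. [3], for the orderings of single-model shuffling SGD.

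Lipschitz Hessians are known to help uniform averaging for IID data [5], and for non-IID data when the clients' Hessians are close [9]. Theorem 3 does not require them to be close.

Our schedule builds on several earlier ideas. Passing a model from client to client is sequential federated learning [8]. Following a pass by its reverse is Strang's symmetrization [20], used for shuffling SGD by Rajput et al. [15] and, with momentum, by Shaw and Whalley [17]. Second-order expansions of averaged local steps and of shuffled passes appear in [11] and [19]. We use the fact that these two biases have opposite signs, and cancel one against the other.

Theorem 2 is analogous to the order-two barrier for positive splitting methods [18, 21]. That barrier concerns fixed schemes that approximate a trajectory, and our proof does not use it. The proof of Theorem 4 studies fixed points on quadratics, as Pathak and Wainwright [14] did for FedAvg.

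## 3 Notations

We write $\mathbf 1$ for the all-ones vector and $J=\mathbf 1\mathbf 1^T/m$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. For a random vector, $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. We put $a_-=\max\{-a,0\}$. The letters $c$ and $C$ denote small and large positive absolute constants, which may change between occurrences.

## 4 Problem Formulation

There are $m\ge2$ clients with losses $F_i$, and the objective is $F=\frac1m\sum_iF_i$. All models start at $x_0$. The goal is a point $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$.

Let the columns of $X_t$ and $G_t$ be the local models and their stochastic gradients. Cooperative SGD performs

$$X_{t+1}=(X_t-\eta G_t)S_t. \tag{1}$$

A *round* consists of $\tau$ steps. At the last step of round $r$ we have $S_t=W_r$, and otherwise $S_t=I$. The entry $(W_r)_{ij}\ge0$ is the weight of client $i$ in the new model of client $j$, and each column sums to one. This is the convention of the FedAvg example in [16], whose displayed update uses the transpose.

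We put $h=\eta\tau$ and write $R$ for the number of rounds. Throughout, $\tau\ge2$. For $\tau=1$, uniform averaging is minibatch SGD and has no drift.

## 5 Proposed Framework: Aggregation Rules and Relay Mixing

### 5.1 General Aggregation Rules

An *aggregation rule* keeps a pool of models, initially $\{x_0\}$. Each round proceeds as follows.

1. The rule selects any set of clients.
2. It gives each selected client a learning rate in $(0,1/L]$, where $L$ is the smoothness constant, and a starting model in the convex hull of the pool.
3. Each selected client takes $\tau$ SGD steps, and its last iterate joins the pool.

After $R$ rounds, the rule outputs a convex combination of any iterates, including intermediate ones. Its choices may be random and may depend on all gradients seen so far. This covers (1) with arbitrary matrices, client selection and any number of auxiliary variables.

Let $R^*(\epsilon)$ be the smallest $R$ for which some rule meets the goal on every instance with given parameters. Theorems 1 and 2 hold even if the rule is also told the functions $F_i$.

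### 5.2 Relay Mixing

Our schedule runs in cycles of $N=2m+n_0$ rounds, where

$$n_0=\Big\lfloor\frac{2m}{\tau-1}\Big\rfloor,\qquad \alpha=\frac{2m-n_0(\tau-1)}{4\tau}\in\Big[0,\frac14\Big). \tag{2}$$

At the start of each cycle, seat the clients around a circle in a fresh, uniformly random order. Let $P$ be the permutation matrix that passes every model to the next seat. The matrices of the cycle are, in order:

1. **Forward pass** ($m$ rounds): $(1-\alpha)P+\alpha J$, then $m-2$ copies of $P$, then $J$.
2. **Backward pass** ($m$ rounds): the same with $P^T$ in place of $P$.
3. **Averaging** ($n_0$ rounds): $J$ in every round.

All clients take part in every round, and they hold a common model between cycles. The output is the common model at the start of a uniformly random cycle.

## 6 Unified Convergence Analysis for IID Scenario

In the IID scenario, $F_i=F$ for all $i$.

### 6.1 Assumptions

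1. **Smoothness**: each $\nabla F_i$ is $L$-Lipschitz.
2. **Bounded Gap**: $F(x_0)-\inf F\le\Delta$.
3. **Unbiased Gradients**: each query uses an independent sample, and $\mathbb E\,g_i(x)=\nabla F_i(x)$.
4. **Bounded Variance**: $\mathbb E\|g_i(x)-\nabla F_i(x)\|^2\le\sigma^2$.
5. **Lipschitz Hessians**: each $\nabla^2F_i$ is $M$-Lipschitz, and $\mathbb E\|g_i(x)-\nabla F_i(x)\|^4\le\sigma^4$.

The value $M=\infty$ means that Assumption 5 is dropped. We put $\epsilon_0=\min\{\sqrt{L\Delta},\,M\Delta/L\}$.

### 6.2 Lower Bound for IID Case

**Theorem 1.** *Let $\epsilon\le c\min\{\sigma/\sqrt\tau,\epsilon_0\}$. There is an IID instance satisfying Assumptions 1–5 on which the output of every aggregation rule has $\|\nabla F(\hat x)\|\ge2\epsilon$ with probability at least $3/4$, whenever*

$$R\le c\,\frac{\Delta\sigma}{\sqrt\tau}\,\min\Big\{\frac{L}{\epsilon^3},\ \frac{\sqrt M}{\epsilon^{5/2}}\Big\}.$$

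*Proof.* See the supplementary material (Section B). ∎

### 6.3 Some Comments About the IID Case

**Tightness**: Uniform averaging attains this bound up to the additive terms $L\Delta\sigma^2/(m\tau\epsilon^4)$ and $L\Delta/\epsilon^2$. For the first branch, see (4) below. The second branch is the rate found by Glasgow et al. [5], and Section D.4 derives it under our assumptions. So no aggregation rule reduces the order of the drift term for IID data.

**The Hard Instance**: The objective is a long valley crossed by barriers. Inside a barrier, the slope points forward only near the axis of the valley. Large local steps leave the axis and lose ground, while small ones make little progress. Averaging cannot place a model ahead of the foremost one.

## 7 Unified Convergence Analysis for Non-IID Scenario

### 7.1 Assumptions

We keep Assumptions 1–5 and add one more.

6. **Bounded Dissimilarity**: $\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\kappa^2$ for all $x$.

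### 7.2 Lower Bound for Every Aggregation Rule

**Theorem 2.** *Let $\epsilon\le c\min\{\kappa,\epsilon_0\}$. There is an instance with exact gradients, satisfying Assumptions 1–6, on which the output of every aggregation rule has $\|\nabla F(\hat x)\|\ge2\epsilon$ whenever*

$$R\le c\,\Delta\kappa\,\min\Big\{\frac{\min\{L,\sqrt{M\kappa}\}}{\epsilon^3},\ \frac{\sqrt{mM}}{\epsilon^{5/2}}\Big\}.$$

*This remains true if the rule chooses any number of local steps, at least two, for each client and round. For finite $M$, the derivatives of the instance of every order at least two have bounds that do not depend on $m$ or on small $\epsilon$.*

*Proof.* See the supplementary material (Section C). ∎

### 7.3 Convergence Bound for Relay Mixing

**Theorem 3.** *Let Assumptions 1–6 hold with $M<\infty$, and put $\mathcal V=M\kappa^2+L^2\kappa+M\sigma^2/\tau$. If $mhL\le1/400$ and $N$ divides $R$, then relay mixing satisfies*

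$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{2\Delta}{hR}+\frac{12\eta L\sigma^2}{m}+C\,m^2h^4\mathcal V^2 .$$

*For $\epsilon^2\le L\Delta$ and a suitable constant $\eta$, the goal is therefore met with*

$$R=O\Big(\frac{L\Delta\sigma^2}{m\tau\epsilon^4}+\frac{\Delta\sqrt{m\mathcal V}}{\epsilon^{5/2}}+\frac{mL\Delta}{\epsilon^2}\Big). \tag{3}$$

*Proof.* See the supplementary material (Section D). ∎

### 7.4 Lower Bound for Fixed Matrices

**Theorem 4.** *Let $m\ge5$, $L^2/M\le\kappa\le\sqrt{L\Delta}$ and $\epsilon\le c\kappa$. Fix an $m\times m$ mixing matrix $W$, a learning rate with $hL\le1$, and a probability vector $w$. There is a one-dimensional instance with exact gradients, satisfying Assumptions 1–6, on which (1) with $W_r=W$ has*

$$|F'(X_{r\tau}w)|>\epsilon\qquad\text{for all } r\le c\,L\Delta\kappa/\epsilon^3 .$$

*Proof.* See the supplementary material (Section E). ∎

### 7.5 Some Comments About the Non-IID Case

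**Why Relaying Helps**: The leading bias is proportional to $\frac1m\sum_i\nabla^2F_i\,(\nabla F_i-\nabla F)$. It arises because a client evaluates its gradient at a point displaced by its own earlier steps. In a pass, a client instead receives models displaced by the other clients. The deviations $\nabla F_i-\nabla F$ sum to zero, so over the two passes this displacement has the opposite sign. The parameters (2) balance the two effects exactly.

**Why $\sqrt m$ Appears**: In the hard instance, each client pushes along its own coordinate. To avoid the leading bias, it must start from a model in which that coordinate is negative. Such deficits build up about $m$ times more slowly than they are spent. Many coordinates must therefore be displaced at once, which moves the model $\sqrt m$ times further from the axis.

### 7.6 Comparison with Sarkar and Jain

Sarkar and Jain [16] conclude that aggregation closer to uniform should perform better. Corollary 1(a) below confirms that uniform averaging is worst-case optimal under their assumptions. With Lipschitz Hessians, however, Theorem 3 beats it using permutation matrices, which maximize their measure of non-uniformity.

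Their bound for $W_r=J$ contains neither $\tau$ nor $\kappa$. Theorem 2, like the earlier lower bounds for FedAvg, shows that a drift term is needed when $\tau\ge2$. Our proofs do not use their bounds.

## 8 Optimal Round Complexity and Comparison with Existing Works

We use two published results, both of which hold without Assumption 5.

- Koloskova et al. [7, Theorem 2] show that uniform averaging, with a suitable constant learning rate and the mean model at a random step as output, meets the goal with
$$R=O\Big(\frac{L\Delta\sigma^2}{m\tau\epsilon^4}+\frac{L\Delta(\kappa+\sigma/\sqrt\tau)}{\epsilon^3}+\frac{L\Delta}{\epsilon^2}\Big). \tag{4}$$
- Arjevani et al. [1] show that, for $\epsilon\le c\sqrt{L\Delta}$, every randomized algorithm needs $\Omega(L\Delta\sigma^2/\epsilon^4)$ stochastic gradients in the worst case to reach $\mathbb E\|\nabla F\|\le\epsilon$ under Assumptions 1–4.

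**Corollary 1.**

*(a) If $M=\infty$ and $\epsilon\le c\min\{\kappa+\sigma/\sqrt\tau,\sqrt{L\Delta}\}$, then*

$$R^*(\epsilon)=\Theta\Big(\frac{L\Delta\sigma^2}{m\tau\epsilon^4}+\frac{L\Delta(\kappa+\sigma/\sqrt\tau)}{\epsilon^3}\Big),$$

*and uniform averaging attains this rate.*

*(b) If $M<\infty$, $\kappa\ge L^2/M$, $\epsilon\le c\min\{\kappa,\epsilon_0\}$ and $\sigma^2\le\tau\epsilon^2$, then*

$$R^*(\epsilon)=\Theta\Big(\Delta\kappa\,\min\Big\{\frac L{\epsilon^3},\ \frac{\sqrt{mM}}{\epsilon^{5/2}}\Big\}\Big).$$

*Relay mixing attains this rate if $m\le L^2/(M\epsilon)$, and uniform averaging attains it otherwise.*

*Proof.* (a) The upper bound is (4), whose last term is dominated. A rule makes at most $m\tau R$ queries, so [1] gives the first term of the lower bound. Theorem 1 or Theorem 2 gives the second, according to which of $\sigma/\sqrt\tau$ and $\kappa$ is larger.

(b) The lower bound is Theorem 2. The hypotheses reduce (4) to $O(L\Delta\kappa/\epsilon^3)$. They also give $\mathcal V\le3M\kappa^2$ and make the first term of (3) smaller than the third. If $m\le L^2/(M\epsilon)$, then

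$$mL\le\frac{\sqrt m\,L^2}{\sqrt{M\epsilon}}\le\kappa\sqrt{mM/\epsilon},$$

so the second term of (3) dominates. ∎

| Smoothness | Uniform averaging | Best fixed matrix | Best aggregation rule |
|---|---|---|---|
| $M=\infty$ | $\Theta(\epsilon^{-3})$ | $\Theta(\epsilon^{-3})$ | $\Theta(\epsilon^{-3})$ |
| $M=1$ | $\Theta(\epsilon^{-3})$ | $\Theta(\epsilon^{-3})$ | $\Theta(\min\{\epsilon^{-3},\sqrt m\,\epsilon^{-5/2}\})$ |

*Table 1: Rounds needed with exact gradients, $L=\kappa=\Delta=1$ and $m\ge5$. The first two columns of rates are for a constant learning rate with $hL\le1$.*

These results concern aggregation rules, which are a subclass of first-order methods. Control variates or a large server learning rate give $O(L\Delta/\epsilon^2)$ rounds with exact gradients [6]. Theorem 2 shows that some such departure from weighted averaging of local runs is necessary to beat the exponent $5/2$.

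## 9 Conclusion

Under the usual assumptions, no combination of weights, topology, client selection and round-by-round learning rates improves the worst-case rate of uniform averaging. With Lipschitz Hessians and non-IID data, dynamic mixing lowers the exponent from $3$ to $5/2$ at a cost of $\sqrt m$. Both the exponent and this cost are optimal.

Our bounds do not settle the dependence on $L$ when $M\kappa\ll L^2$, or the optimal noise term under Lipschitz Hessians. Convex objectives and a cap on the number of clients per round also remain open. The constants in our proofs are large, and we have not tested relay mixing experimentally.

## References

1. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
2. R. Balakrishnan, T. Li, T. Zhou, N. Himayat, V. Smith, J. Bilmes. Diverse client selection for federated learning via submodular maximization. *ICLR*, 2022.
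3. J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. *ICML*, 2023.
4. Y. J. Cho, J. Wang, G. Joshi. Towards understanding biased client selection in federated learning. *AISTATS*, 2022.
5. M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022.
6. S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, A. T. Suresh. SCAFFOLD: stochastic controlled averaging for federated learning. *ICML*, 2020.
7. A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.
8. Y. Li, X. Lyu. Convergence analysis of sequential federated learning on heterogeneous data. *NeurIPS*, 2023.
9. R. Luo, S. Stich, S. Horváth, M. Takáč. Revisiting LocalSGD and SCAFFOLD: improved rates and missing analysis. *AISTATS*, 2025.
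10. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
11. A. Nichol, J. Achiam, J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.
12. D. Pasechnyuk-Vilensky, M. Takáč. Heterogeneous-horizon exact-weight local SGD. arXiv:2604.24463, 2026.
13. K. K. Patel, R. Islamov, S. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
14. R. Pathak, M. Wainwright. FedSplit: an algorithmic framework for fast federated optimization. *NeurIPS*, 2020.
15. S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: is random optimal? *ICLR*, 2022.
16. S. Sarkar, S. Jain. Cooperative SGD with dynamic mixing matrices. arXiv:2508.14565, 2025.
17. L. Shaw, P. Whalley. Randomised splitting methods and stochastic gradient descent. arXiv preprint, 2025.
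18. Q. Sheng. Solving linear partial differential equations by exponential splitting. *IMA Journal of Numerical Analysis*, 1989.
19. S. Smith, B. Dherin, D. Barrett, S. De. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.
20. G. Strang. On the construction and comparison of difference schemes. *SIAM Journal on Numerical Analysis*, 1968.
21. M. Suzuki. General theory of fractal path integrals with applications to many-body theories and statistical physics. *Journal of Mathematical Physics*, 1991.
22. J. Wang, G. Joshi. Cooperative SGD: a unified framework for the design and analysis of local-update SGD algorithms. *JMLR*, 2021.
23. B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. *NeurIPS*, 2020.

---

# Supplementary Materials

## A Proof Preliminaries

Sections A.1 and A.2 set up the lower bounds, and Section A.3 proves a moment bound for Theorem 3. Symbols introduced within a later proof are local to it.

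### A.1 Building Blocks and Scaling

Fix $C^\infty$ functions with the following properties.

1. The function $\phi$ is odd, has $0\le\phi'\le1$, equals the identity on $[-1,1]$, and is constant on $[2,\infty)$. Thus $|\phi(t)|\le\min\{|t|,2\}$.
2. The function $s$ is $6$-periodic, with $0\le s\le3$, $|s'|\le1$, and $s'=1$ on $[0,2]$.
3. For an integer $B\ge1$, the function $T$ has $0\le T'\le1$, equals the identity on $(-\infty,6B]$, and is constant on $[6B+1,\infty)$. The shape of the transition does not depend on $B$.

In Sections B and C, a model is a pair $z=(x,y)$ with $y\in\mathbb R$, and the initial model is $0$. The *barriers* are the slabs $a\le y\le a+2$ for $a=0,6,\dots,6(B-1)$. In a barrier, $s'=T'=1$. Put

$$\beta=2^6,\qquad K=2^9,\qquad\lambda=2^{12},\qquad Q(x)=K\phi(\|x\|^2).$$

Then

$$\nabla_x\Big[\frac\lambda2\|x\|^2+s(y)Q(x)\Big]=\lambda'x\quad\text{for some }\lambda'=\lambda'(x,y)\in[\lambda,2\lambda]. \tag{5}$$

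We will define normalized losses $f_i$ from these blocks. Their derivatives of each order at least two are bounded in operator norm, uniformly in the dimension and in all parameters. Let $A\ge2^{36}$ be an absolute constant that bounds the second and third derivatives. Given $G>0$, put

$$\ell=\max\{AG/L,\sqrt{AG/M}\},\qquad F_i(z)=G\ell f_i(z/\ell),\qquad B=\Big\lfloor\frac{\Delta}{30\epsilon\ell}\Big\rfloor. \tag{6}$$

Then $\nabla F_i$ is $L$-Lipschitz and $\nabla^2F_i$ is $M$-Lipschitz. In the variable $z/\ell$, SGD on $F_i$ with rate at most $1/L$ is SGD on $f_i$ with rate at most $1/A$. In Sections B and C, $\eta\le1/A$ denotes this normalized rate.

We always take $G\le\max\{4\epsilon,L^2/M\}$, so $\ell\le C\max\{\epsilon/L,L/M\}$. The condition $\epsilon\le c\epsilon_0$ therefore gives $B\ge1$ and $B\ge\Delta/(60\epsilon\ell)$.

### A.2 Crossing the Barriers

A *segment* is a sequence of at least two consecutive steps of one client in one round, all of which start in the same barrier.

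**Lemma 1.** *Let $\mathcal X\ni0$ be a convex set of $x$-values that local steps preserve, and let $V:\mathcal X\to[0,1/8]$ be convex. Put $\Psi(x,y)=y+V(x)$. Suppose that every step changes $y$ by at most $1/8$, and that every segment raises $\Psi$ by at most $\delta\le1/4$. Then, under any aggregation rule, all iterates in the first $B/(2\delta)$ rounds have $y\le6B$.*

*Proof.* Let $\Psi_r$ be the maximum of $\Psi$ over the pool after round $r$. By convexity, it also bounds $\Psi$ at every starting model of round $r+1$. A single step raises $\Psi$ by at most $1/4$.

Fix a barrier $[a,a+2]$ and suppose that $\Psi_r\le a+3/2$. Let $z_0,z_1,\dots$ be a local run in round $r+1$. We show by induction that $y_t\le a+2$. This holds for $t=0$. For $t\ge1$ there are two cases.

- If $z_0,\dots,z_{t-1}$ all lie in the barrier, then $\Psi(z_t)\le\Psi_r+1/4$. If moreover $t\ge2$, then $\Psi(z_t)\le\Psi_r+\delta$.
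- Otherwise, let $t'<t$ be the last index with $y_{t'}<a$. Then $\Psi(z_{t'+1})\le a+1/4$. The remaining steps start in the barrier and add at most $1/4$ in total. Hence $\Psi(z_t)\le a+1/2$.

In both cases $y_t\le\Psi(z_t)\le a+2$. Every run has at least two steps, so

$$\Psi_{r+1}\le\max\{\Psi_r+\delta,\ a+1/2\}.$$

Thus, if $\Psi_r\le a+1/2$, the maximum stays at most $a+3/2$ for another $\lfloor1/\delta\rfloor\ge1/(2\delta)$ rounds. Apply this to the $B$ barriers in order, starting from $\Psi_0\le1/8$. ∎

The half-space $y\le6B$ is convex, so it also contains the output of the rule.

### A.3 A Moment Bound for Random Seatings

**Lemma 2.** *Let $\psi(i,j)$, for $i,j\in\{1,\dots,m\}$, be Euclidean vectors with zero row and column sums, and suppose $\|\psi(i,j)\|\le b_ib'_j$. Let $\pi$ be a uniformly random permutation, and let $|a_{pq}|\le1$ be non-random. Then*

$$\Big\|\sum_{p,q}a_{pq}\,\psi(\pi(p),\pi(q))\Big\|_{L^2}\le C\|b\|\,\|b'\| .$$

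*Proof.* For a partition $\mathcal P$ of four slots, let $\Sigma_{\mathcal P}$ be the sum of $\langle\psi(i,j),\psi(i',j')\rangle$ over the quadruples whose pattern of equal entries is exactly $\mathcal P$. The permutation $\pi$ maps a quadruple to a uniformly random quadruple with the same pattern. Expanding the square therefore bounds the second moment by $\sum_{\mathcal P}|\Sigma_{\mathcal P}|$.

Let $\Sigma'_{\mathcal P}$ be the corresponding sum over all quadruples that are constant on the blocks of $\mathcal P$. By inclusion–exclusion, each $\Sigma_{\mathcal P}$ is a combination of the sums $\Sigma'_{\mathcal Q}$ with absolute coefficients.

If $\mathcal Q$ has a singleton block, summing over that index gives $\Sigma'_{\mathcal Q}=0$. The remaining partitions are the three pairings and the single block. Their sums are bounded in absolute value by $\|b\|^2\|b'\|^2$, $\langle b,b'\rangle^2$ or $\sum_ib_i^2b_i'^2$. Each of these is at most $\|b\|^2\|b'\|^2$. ∎

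## B Proof of Theorem 1

### B.1 The Instance

Take $G=2\epsilon$ and $\sigma_0=\sigma/G$. The hypothesis on $\epsilon$ gives $\sigma_0\ge8\lambda\sqrt\tau$. For $x\in\mathbb R^d$, let

$$f(x,y)=-2T(y)+\frac\lambda2\|x\|^2+s(y)Q(x).$$

The oracle adds $\pm\sigma_0e_l$ to $\nabla_xf$, with a uniformly random sign and coordinate $l$. We have $f(0)=0$ and $f\ge-14B$. The scaled instance (6) therefore satisfies Assumptions 1–5.

Let $y\le6B$. If $K\|x\|^2\le1$, then $|\partial_yf|\ge1$. Otherwise (5) gives $\|\nabla_xf\|\ge\lambda/\sqrt K\ge1$. So $\|\nabla F\|\ge2\epsilon$ on the corresponding half-space.

Let $R$ be the largest number of rounds allowed in the theorem, and take $d\ge2(m\tau R)^2$. With probability at least $3/4$, no coordinate is drawn twice. We work on this event. By (5), every $x$-iterate lies in the span of the coordinates drawn before it. Each new noise vector is thus orthogonal to the current $x$.

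### B.2 Bounding a Segment

We apply Lemma 1 with $V=0$. A step changes $y$ by at most $\eta(2+2K)\le1/8$. Number the steps of a segment $t=0,1,\dots$, and put $w_t=\min\{\|x_t\|^2,1\}$. Step $t$ gains at most $\eta(2-Kw_t)$.

If $\eta\le1/(\sigma_0\sqrt\tau)$, the segment gains at most $2\eta\tau\le2\sqrt\tau/\sigma_0$.

Otherwise $\eta\sigma_0^2\ge\sigma_0/\sqrt\tau\ge8\lambda$. Orthogonality gives

$$\|x_{t+1}\|^2\ge(1-4\eta\lambda)\|x_t\|^2+\eta^2\sigma_0^2,\qquad\text{and hence}\qquad w_t\ge\min\{1,\ t\eta^2\sigma_0^2/2\}.$$

- If $K\eta^2\sigma_0^2\ge8$, the first step gains at most $2\eta$ and every later step loses at least $2\eta$. The total is nonpositive.
- If $K\eta^2\sigma_0^2<8$, at most $1+4/(K\eta^2\sigma_0^2)\le12/(K\eta^2\sigma_0^2)$ steps have positive gain. The total is at most $24/(K\eta\sigma_0^2)\le2\sqrt\tau/\sigma_0$.

So Lemma 1 holds with $\delta=2\sqrt\tau/\sigma_0$. The number of rounds it gives is

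$$\frac B{2\delta}\ge\frac{c\,\Delta\sigma}{\sqrt\tau\,\epsilon^2\ell}.$$

Since $1/\ell\ge c\min\{L/\epsilon,\sqrt{M/\epsilon}\}$, the theorem follows. ∎

## C Proof of Theorem 2

We define the instance (Section C.1) and a convex potential that credits negative coordinates (Section C.2). We then bound its gain on a segment (Section C.3) and apply Lemma 1 (Section C.4).

### C.1 The Instance

Choose

$$G=\max\Big\{4\epsilon,\ \min\Big\{\frac{L^2}M,\frac\kappa{2A}\Big\}\Big\},\qquad \kappa_0=\frac\kappa{2G},\qquad \varrho^2=\frac{2\epsilon}G,$$

$$n=\min\{m,\lfloor\varrho^{-2}\rfloor\},\qquad\theta=\varrho\sqrt n.$$

Then $n\ge2$ and $\theta\le1$. The condition $\epsilon\le c\kappa$ gives $\kappa_0\ge A$.

Divide the clients as evenly as possible into $n$ types. Let $\omega_j$ be the fraction of type $j$. Then $\omega_j\le\min\{2/n,2/3\}$, so $\|\omega\|^2\le2/n$. For $x\in\mathbb R^n$, a client of type $j$ has the loss

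$$f_j(x,y)=-2\varrho^2T(y)+\frac\lambda2\|x\|^2-\kappa_0\langle e_j-\omega,x\rangle+s(y)\big[\theta\phi(x_j)+Q(x)\big].$$

The global loss is

$$f(x,y)=-2\varrho^2T(y)+\frac\lambda2\|x\|^2+s(y)\Big[\theta\sum_j\omega_j\phi(x_j)+Q(x)\Big].$$

**Assumptions.** We have $\|\nabla f_j-\nabla f\|\le\sqrt2\kappa_0+10\le2\kappa_0$, which gives Assumption 6 after scaling. Also $|\theta\sum_j\omega_j\phi(x_j)|\le\sqrt2\varrho\|x\|$. Hence $f(0)=0$ and

$$f\ge-2\varrho^2(6B+1)-9\varrho^2/\lambda\ge-15B\varrho^2,$$

which gives Assumption 2.

**Gradient norm.** Let $y\le6B$. If $\|x\|\ge6\varrho/\lambda$, then

$$\|\nabla_xf\|\ge\lambda\|x\|-3\sqrt2\varrho\ge\varrho\ge\varrho^2.$$

Otherwise,

$$|\partial_yf|\ge2\varrho^2-\sqrt2\varrho\|x\|-K\|x\|^2\ge\varrho^2.$$

After scaling, $\|\nabla F\|\ge G\varrho^2=2\epsilon$ on this half-space.

### C.2 The Potential

Put $p=\eta\kappa_0$. A step of a client of type $j$ is

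$$\begin{aligned}x^+&=(1-\eta\lambda')x+\big(p-\eta\theta s(y)\phi'(x_j)\big)e_j-p\,\omega,\\ y^+&=y+\eta\big[2\varrho^2T'(y)-s'(y)(\theta\phi(x_j)+Q(x))\big].\end{aligned}$$

It changes $y$ by at most $\eta(4+2K)\le1/8$. For every coordinate $l$,

$$(x_l^+)_-\le(1-\eta\lambda)(x_l)_-+p\,\omega_l. \tag{7}$$

So the convex set $\mathcal X=\{x:\ x_l\ge-\kappa_0\omega_l/\lambda\text{ for all }l\}$ is preserved. Define

$$U(a)=\beta\int_0^{a_-}\min\{t,1\}\,dt,\qquad V(x)=\frac\theta{\kappa_0}\sum_lU(x_l).$$

The function $U$ is convex and nonincreasing. On $\mathcal X$ we have $0\le V\le\beta/\lambda\le1/8$.

Write $a=x_j$ for the client's own coordinate. Since $1-\omega_j\ge1/3$ and $\kappa_0/3-3-2\lambda\ge\kappa_0/4$,

$$a^+\ge\min\{a,1\}+p/4. \tag{8}$$

Thus $a$ rises by at least $p/4$ per step until it exceeds $1$, and then stays above $1$. In particular, $U(a^+)\le U(a)$.

By (7), each other coordinate $l$ raises $V$ by at most $\eta\theta\beta\,\omega_l\min\{1,(x_l)_-+p\omega_l\}$. A step that starts in a barrier therefore satisfies

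$$\frac{\Psi^+-\Psi}\eta\le2\varrho^2-\theta\phi(a)-Q(x)+\theta\beta\min\Big\{1,\sqrt{\tfrac2n}\|x\|+\frac{2p}n\Big\}-\frac\theta p\big[U(a)-U(a^+)\big]. \tag{9}$$

### C.3 Bounding a Segment

**Lemma 3.** *Every segment raises $\Psi$ by at most $\delta=384\beta^4\varrho^3/(\sqrt n\,\kappa_0)$.*

*Proof.* The right side of (9) is always at most $4+\beta=68$. When $\|x\|\ge1$, it is at most $68-K=-444$.

**Large steps.** Suppose $p\ge8$. By (8), at most one step of the segment starts with $|a|<1$. The segment has at least two steps, so its total gain is negative.

**A bound for one step.** From now on let $p<8$. Put

$$\Lambda(t)=\theta t+\frac K2t^2,\qquad b=2\beta^2\varrho^2.$$

We claim that

$$\frac{\Psi^+-\Psi}\eta\le b+\frac14\Lambda(p/8)-\Lambda(\min\{|a|,1\}). \tag{10}$$

For $\|x\|\ge1$, this holds because $\Lambda(1)\le257$. For $\|x\|<1$, we have $\phi(a)=a$ and $Q(x)=K\|x\|^2$. The AM–GM inequality gives

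$$\theta\beta\sqrt{\tfrac2n}\|x\|\le\frac K2\|x\|^2+\frac{\beta^2\varrho^2}K,\qquad\frac{2\theta\beta p}n\le p^2+\beta^2\varrho^2 .$$

We also have

$$-a-\frac{U(a)-U(a^+)}p\le-|a|+\frac{2p}\beta. \tag{11}$$

To check (11), use (8) in three cases.

- If $a\ge0$, then $U(a)=U(a^+)=0$.
- If $a\le-p/4$, then $U(a)-U(a^+)\ge\beta p|a|/8$, and $\beta\ge16$.
- If $-p/4<a<0$, then $U(a^+)=0$, and $2|a|-\beta a^2/(2p)\le2p/\beta$.

Substituting these bounds in (9) gives at most $b+2\theta p/\beta+p^2-\Lambda(|a|)$. Since $2\theta p/\beta+p^2=\frac14\Lambda(p/8)$, this proves (10).

**Medium steps.** Suppose $b\le\frac14\Lambda(p/8)$. By (8), at most one step starts with $|a|<p/8$. By (10), a segment of $k\ge2$ steps gains at most

$$\eta\,\Lambda(p/8)\,\big[k/2-(k-1)\big]\le0.$$

**Small steps.** Suppose $b>\frac14\Lambda(p/8)$, so that $\theta p<32b$. Each step gains at most $2b\eta$, and its gain is positive only if $|a|<\min\{1,2b/\theta\}$. By (8), the number of such steps is at most

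$$1+\frac{16b}{\theta p}\le\frac{48b}{\theta p}.$$

The total gain is at most $96b^2/(\theta\kappa_0)=\delta$. ∎

### C.4 Final Result

Since $\kappa_0\ge2^{36}$, we have $\delta\le1/4$. Lemma 1 keeps the gradient norm at least $2\epsilon$ for

$$\frac B{2\delta}\ge c\,\frac{\Delta\kappa}{\epsilon^2}\cdot\frac{\sqrt n}{\ell\varrho}\ge c\,\frac{\Delta\kappa}{\epsilon^2}\cdot\frac1\ell\min\Big\{\sqrt{\frac{mG}\epsilon},\ \frac G\epsilon\Big\}$$

rounds. There are two cases.

- If $4\epsilon\le L^2/M$, then $G=\min\{L^2/M,\kappa/(2A)\}$ and $\ell\le C\sqrt{G/M}$. The bound is at least $c\Delta\kappa\epsilon^{-2}\min\{\sqrt{mM/\epsilon},\sqrt{GM}/\epsilon\}$, and $\sqrt{GM}\ge c\min\{L,\sqrt{M\kappa}\}$.
- Otherwise $G=4\epsilon$ and $\ell\le C\epsilon/L$. The bound is at least $cL\Delta\kappa/\epsilon^3$.

Both cases give the stated number of rounds. The argument used only that every run has at least two steps. In the first case, $G$ and $\ell$ do not depend on $m$ or $\epsilon$, which proves the claim about higher derivatives. ∎

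## D Proof of Theorem 3

We first prove two properties of the matrices (Section D.1). We then show that one cycle approximates a gradient step (Sections D.2 and D.3), and sum over cycles (Section D.4).

Consider one cycle. Index its steps by $0\le t<\mathcal T=N\tau$, and put $\gamma=\eta\mathcal T$. Since $N\le4m$, we have $\gamma L\le1/100$. Index the columns by seats, and let $\pi(p)$ be the client in seat $p$. With this indexing, the matrices $S_t$ are non-random and doubly stochastic. Put $\Phi_{t,k}=S_tS_{t+1}\cdots S_{k-1}$.

### D.1 The Cancellation Identity

**Lemma 4.**

*(i) The matrix $\sum_{0\le t<k<\mathcal T}\Phi_{t,k}$ is a multiple of $J$.*

*(ii) For every $k\le\mathcal T$, all entries of $\eta\sum_{t<k}\Phi_{t,k}$ lie in $[0,5h]$.*

*Proof.* (i) We compute modulo multiples of $J$.

- Pairs of steps in the same round contribute $\frac12N\tau(\tau-1)I$.
- In the forward pass, there are $m-l$ pairs of rounds at distance $l$, for $1\le l<m$. Exactly one of these pairs carries the factor $1-\alpha$. Together they contribute $\tau^2(m-l-\alpha)P^l$.
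- The backward pass likewise contributes $\tau^2(m-l-\alpha)P^{m-l}$.
- Every other product contains a factor $J$.

So each $P^l$ with $1\le l<m$ has total coefficient $\tau^2(m-2\alpha)$. Since $\sum_{l=1}^{m-1}P^l=mJ-I$, the sum reduces to

$$\Big[\tfrac12N\tau(\tau-1)-\tau^2(m-2\alpha)\Big]I,$$

which is zero by (2).

(ii) If steps $t$ and $k$ lie in the same round, then $\Phi_{t,k}=I$. If they lie $l$ rounds apart in the same pass, then $\Phi_{t,k}\le P^{\pm l}+J$ entrywise, with the sign fixed by the pass. In all other cases $\Phi_{t,k}=J$. The matrices $I,P,\dots,P^{m-1}$ have disjoint supports. Each entry of $\sum_{t<k}\Phi_{t,k}$ is therefore at most $\tau+\mathcal T/m\le5\tau$. ∎

### D.2 Decomposition of One Cycle

Condition on the common model $u$ at the start of the cycle, and let $u^+$ be the common model at its end. Put

$$g=\nabla F(u),\quad H=\nabla^2F(u),\quad d_i=\nabla F_i(u)-g,\quad E_i=\nabla^2F_i(u)-H.$$

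Then $\sum_id_i=0$, $\sum_iE_i=0$, $\sum_i\|d_i\|^2\le m\kappa^2$ and $\|E_i\|\le2L$. Let $D$ have columns $d_{\pi(p)}$. Let the operators $\mathcal E$ and $\mathcal H$ multiply column $p$ by $E_{\pi(p)}$ and by $H+E_{\pi(p)}$, respectively.

With $Y_t=X_t-u\mathbf 1^T$, we can write

$$G_t=\mathcal HY_t+g\mathbf 1^T+\Xi_t+D+\mathcal R_t,$$

where $\Xi_t$ is the gradient noise and $\mathcal R_t$ is the Taylor remainder.

For a matrix $Z$, let $|Z|_1$ be the mean and $|Z|_2$ the root mean square of its column norms. Multiplication by $S_t$ increases neither. The *response* to an input sequence $U$ is defined by

$$Z_0=0,\qquad Z_{t+1}=\big((I-\eta\mathcal H)Z_t-\eta U_t\big)S_t,\qquad\mathcal L[U]=Z_{\mathcal T}\mathbf 1/m.$$

Since $(1+\eta L)^{\mathcal T}\le2$, we have

$$\|\mathcal L[U]\|\le\max_k|Z_k|_1\le2\eta\sum_t|U_t|_1. \tag{12}$$

By linearity,

$$u^+-u=\mathcal L[g\mathbf 1^T]+\mathcal L[\Xi]+\mathcal L[D]+\mathcal L[\mathcal R].$$

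### D.3 Bounding the Four Terms

**The gradient term.** Summing the recursion for the column mean and using (12) gives

$$\|\mathcal L[g\mathbf 1^T]+\gamma g\|\le2\gamma^2L\|g\|. \tag{13}$$

**The noise term.** Given $\pi$, the vector $\mathcal L[\Xi]$ is a sum of $m\mathcal T$ martingale differences, each multiplied by a fixed matrix. By (12), these matrices have norm at most $2\eta/m$. Hence

$$\mathbb E\,\mathcal L[\Xi]=0,\qquad\mathbb E\|\mathcal L[\Xi]\|^2\le4\gamma\eta\sigma^2/m. \tag{14}$$

**The drift term.** Write the response to $D$ as $Z^0+Z^1+Z^2$. The first two parts start at zero and satisfy

$$Z^0_{t+1}=\big((I-\eta H)Z^0_t-\eta D\big)S_t,\qquad Z^1_{t+1}=\big((I-\eta H)Z^1_t-\eta\mathcal EZ^0_t\big)S_t.$$

The third part $Z^2$ is the response to $\mathcal EZ^1$. Since $D\mathbf 1=0$, we have $Z^0_{\mathcal T}\mathbf 1=0$.

For a fixed probability vector $w$ on the seats, unrolling gives

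$$Z^1_lw=\eta^2\sum_{t<k<l}\ \sum_{p,q}(\Phi_{t,k})_{qp}(\Phi_{k,l}w)_p\,(I-\eta H)^{l-1-k}E_{\pi(p)}(I-\eta H)^{k-1-t}d_{\pi(q)} .$$

Expand both powers binomially, and use $\binom ja\eta^a\le\gamma^a/a!$ together with Lemma 4(ii). This gives $Z^1_lw=\sum_{a,b\ge0}\Sigma_{a,b}$, where

$$\Sigma_{a,b}=\sum_{p,q}c^{a,b}_{pq}\,H^aE_{\pi(p)}H^bd_{\pi(q)},\qquad|c^{a,b}_{pq}|\le25h^2\frac{\gamma^{a+b}}{a!\,b!},$$

and the coefficients are non-random. The array $H^aE_iH^bd_j$ has zero row and column sums. Lemma 2 therefore gives

$$\|\Sigma_{a,b}\|_{L^2}\le C\,mh^2L\kappa\,\frac{(\gamma L)^{a+b}}{a!\,b!}.$$

Taking $w$ to be a coordinate vector shows that every column of $Z^1_l$ has $L^2$ norm at most $Cmh^2L\kappa$. By (12), the contribution of $Z^2$ to $\mathcal L[D]$ then has $L^2$ norm at most $C\gamma mh^2L^2\kappa$.

Now take $l=\mathcal T$ and $w=\mathbf 1/m$. By Lemma 4(i), $c^{0,0}_{pq}$ does not depend on $p$ or $q$, so $\Sigma_{0,0}=0$. The other terms have total $L^2$ norm at most $C(e^{2\gamma L}-1)mh^2L\kappa$. Altogether,

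$$\|\mathcal L[D]\|_{L^2}\le C\gamma\,mh^2L^2\kappa. \tag{15}$$

**The remainder term.** Put

$$\Omega_k=\eta\sum_{t<k}\Phi_{t,k},\qquad\nu_k=|D\Omega_k|_2+\Big|\eta\sum_{t<k}\Xi_t\Phi_{t,k}\Big|_2 .$$

The square of the first summand of $\nu_k$ is

$$\sum_{p,q}\frac{(\Omega_k\Omega_k^T)_{pq}}m\,\langle d_{\pi(p)},d_{\pi(q)}\rangle.$$

Its coefficients are at most $25h^2$, so Lemma 2 bounds its $L^2$ norm by $Cmh^2\kappa^2$. For the second summand we use Burkholder's inequality for Euclidean martingale differences, in the form $\|\sum_t\xi_t\|_{L^4}^2\le C\sum_t\|\xi_t\|_{L^4}^2$. Together these give

$$\|\nu_k\|_{L^4}^2\le C(mh^2\kappa^2+\gamma\eta\sigma^2).$$

Since $Y_k=-\eta\sum_{t<k}G_t\Phi_{t,k}$, smoothness gives

$$|Y_k|_2\le\gamma\|g\|+\nu_k+\eta L\sum_{t<k}|Y_t|_2.$$

The discrete Grönwall inequality then yields

$$|Y_k|_2\le2\gamma\|g\|+\tilde\nu_k,\qquad\tilde\nu_k=\nu_k+2\eta L\sum_{t<k}\nu_t,$$

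with $\|\tilde\nu_k\|_{L^4}\le2\max_t\|\nu_t\|_{L^4}$. Considering which of $2\gamma\|g\|$ and $\tilde\nu_k$ is larger, we obtain

$$|\mathcal R_k|_1\le\min\Big\{\frac M2|Y_k|_2^2,\ 2L|Y_k|_2\Big\}\le2M\tilde\nu_k^2+8\gamma L\|g\| .$$

By (12),

$$\|\mathcal L[\mathcal R]\|_{L^2}\le16\gamma^2L\|g\|+C\gamma M(mh^2\kappa^2+\gamma\eta\sigma^2). \tag{16}$$

### D.4 Final Result

Put $\Gamma=mh^2\mathcal V$, and note that $\gamma\eta\le4mh^2/\tau$. Equations (13)–(16) give

$$u^+=u-\gamma(g+e)+\mathcal L[\Xi],\qquad\|e\|_{L^2}\le18\gamma L\|g\|+C\Gamma .$$

By smoothness and (14),

$$\mathbb EF(u^+)\le F(u)-\gamma\|g\|^2+\gamma\|g\|\,\|e\|_{L^2}+\frac{3L}2\Big(\gamma^2\|g\|^2+\gamma^2\|e\|_{L^2}^2+\frac{4\gamma\eta\sigma^2}m\Big).$$

Using $\gamma L\le1/100$ and Young's inequality, we get

$$\mathbb EF(u^+)\le F(u)-\frac\gamma2\|g\|^2+\frac{6\gamma\eta L\sigma^2}m+C\gamma\Gamma^2 .$$

Summing over the $R/N$ cycles, with $\gamma=Nh$, proves the first claim. For (3), take

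$$h=c\,\min\Big\{\frac1{mL},\ \frac{m\tau\epsilon^2}{L\sigma^2},\ \sqrt{\frac\epsilon{m\mathcal V}}\Big\},$$

and let $R$ be the first multiple of $N$ above $6\Delta/(h\epsilon^2)$. ∎

**Uniform averaging with IID data.** The same proof applies with $N=1$, $W_r=J$ and $hL\le1/100$. Here $D=0$, so Lemma 4 is not needed, and $\Gamma$ is replaced by $Mh^2\sigma^2/\tau$. This gives the bound used in Section 6.3:

$$R=O\Big(\frac{L\Delta\sigma^2}{m\tau\epsilon^4}+\frac{\Delta\sigma\sqrt M}{\sqrt\tau\,\epsilon^{5/2}}+\frac{L\Delta}{\epsilon^2}\Big).$$

## E Proof of Theorem 4

We show that a fixed matrix has an error floor of order $hL\kappa$. This forces $h$ to be small, and a small $h$ is slow on a long slope.

### E.1 The Fixed Point

Let $\mu=c_1L$ for a small absolute constant $c_1$, and put $\vartheta=\mu h\le c_1$. Take $e\in\{-1,0,1\}^m$ with sum zero and at most one zero entry. Under a uniformly random rearrangement of its entries,

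$$\mathbb E\,e^TWe=\frac{\|e\|^2}{m-1}(\operatorname{tr}W-1)\ge-\frac{\|e\|^2}4 .$$

Here we used $W\ge0$ and $m\ge5$. Fix an arrangement with $e^TWe\ge-\|e\|^2/4$.

For $b=\mathbf 1\pm e/2$, consider the quadratics with $F_i'(x)=\mu b_i(x-a_i)$. Their mean is minimized at $x^*=\sum_ia_ib_i/m$. A local run of client $i$ maps $x$ to $\rho_ix+(1-\rho_i)a_i$, where $\rho_i=(1-\eta\mu b_i)^\tau$.

A round is thus an order-preserving contraction in the maximum norm. Its fixed point $X^\infty$ satisfies $X^\infty w=\sum_ia_i\omega_i$, where

$$v=W\big(I-\operatorname{diag}(\rho)W\big)^{-1}w,\qquad\omega_i=(1-\rho_i)v_i.$$

These vectors do not depend on the $a_i$, and they obey

$$v=W(w+v-\omega). \tag{17}$$

**Lemma 5.** *For small absolute constants $c_1$ and $c_2$, one of the two choices of $b$ has $\|\omega-b/m\|_1\ge c_2\vartheta$.*

*Proof.* Suppose that neither does. Put $\chi=(\tau-1)/(2\tau)\ge1/4$. Uniformly in $\tau$,

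$$\frac{b_i}{1-\rho_i}=\frac1\vartheta+\chi b_i+O(\vartheta).$$

So both choices satisfy

$$v=\frac{\mathbf 1}{m\vartheta}+\frac{\chi b}m+O(c_1+c_2),$$

with the error measured in $\ell_1$. Subtract the two versions of (17). Since $W$ does not increase $\ell_1$ norms,

$$\frac1m\|\chi e+(1-\chi)We\|_1=O(c_1+c_2).$$

Pairing with $e$ shows that the left side is at least

$$\frac{\|e\|^2}m\Big(\chi-\frac{1-\chi}4\Big)\ge\frac45\cdot\frac1{16}.$$

This is a contradiction for small $c_1$ and $c_2$. ∎

### E.2 Final Result

Take $b$ from Lemma 5. Put $\varsigma=\kappa/L$, $a_i=\varsigma\operatorname{sign}(\omega_i-b_i/m)$ and $x_0=\varsigma$. Define the losses by

$$F_i'(x)=\mu\big[x+(b_i-1)\,\varsigma\,\phi(x/\varsigma)-b_ia_i\big].$$

They agree with the quadratics on $[-\varsigma,\varsigma]$, which contains all iterates and all entries of $X^\infty$. Also $F'(x)=\mu(x-x^*)$ everywhere. The assumptions hold for small $c_1$, because

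$$|F_i''|\le\tfrac32\mu,\qquad|F_i'''|\le\frac{Cc_1L^2}\kappa,\qquad|F_i'-F'|\le4c_1\kappa,\qquad F(x_0)-\inf F\le\frac{2c_1\kappa^2}L .$$

We have $X_0\ge X^\infty$ entrywise, and rounds preserve order. Hence, for every $r$,

$$F'(X_{r\tau}w)\ge\mu(X^\infty w-x^*)=\mu\varsigma\|\omega-b/m\|_1\ge c_1^2c_2\,hL\kappa .$$

If the right side exceeds $\epsilon$, this instance proves the theorem.

Otherwise $h\le C\epsilon/(L\kappa)$. Give every client the loss (6) with $f_i=-T$ and $G=2\epsilon$, and start at $0$. The hypotheses give $\epsilon_0\ge\kappa$, so this instance is admissible. All models coincide and advance by $2\epsilon h$ per round, and $|F'|=2\epsilon$ until they pass $6B\ell$. This takes at least

$$\frac{c\,\Delta}{\epsilon^2h}\ge\frac{c\,L\Delta\kappa}{\epsilon^3}$$

rounds. ∎
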